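# Zero-determinant Control in Standard Repeated Security Games: Existence, Near-Stackelberg Performance, and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen, Hong, Cao, and Skoglund proposed zero-determinant (ZD) strategies as an inexpensive substitute for the memory-one strong Stackelberg equilibrium (SSE) in moving target defense with $K$ targets and one defensive resource. For $K\ge5$, however, nontrivial ZD strategies exist only on a null set of games. We first determine all linear payoff relations that the defender can enforce with arbitrary memory, and show that memory one always suffices. We then consider standard games, in which coverage strictly harms the attacker. For every such game, we compute a memory-one strategy whose loss against the SSE value is at most an $\varepsilon$ fraction of the defender's payoff range, using $2^{\mathrm{poly}(1/\varepsilon)}K$ arithmetic operations. When $K$ is at least a constant times $\varepsilon^{-11}$, the strategy unilaterally enforces two linear payoff inequalities and needs no favorable tie-breaking. Finally, we prove that computing the SSE value exactly is NP-hard.

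## I. Introduction

Moving target defense (MTD) shifts protection among targets over time. It is often modeled as a repeated security game in which the defender commits to a memory-one strategy and the attacker chooses a best response (BR). The optimal commitment is described by the strong Stackelberg equilibrium (SSE), whose usual formulation is a non-convex mixed-integer program.

Cheng et al. [1] avoid this program by using zero-determinant (ZD) strategies [2], which enforce a linear equation between the players' utilities. They characterize when a ZD strategy exists, bound its utility above by the SSE utility, and give a sufficient condition for equality. They also give an $O(K^3)$ algorithm for optimizing within the ZD class.

These results do not bound the loss against the SSE. We show that for $K\ge5$ the ZD class is trivial in almost every game. Even when it is nontrivial, its best member can lose nearly the whole payoff range. We overcome both difficulties while keeping the memory-one strategy space of [1].

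The contributions are as follows.

- **Existence.** For arbitrary payoffs, we give a closed-form condition for a linear relation to be enforceable with any amount of memory, and we enforce it with memory one (Theorem 1). This strictly extends the existence theorem of [1].
- **Performance.** Suppose that coverage strictly harms the attacker, which is customary [3] but is not assumed in [1]. For large $K$, a memory-one strategy enforcing two linear inequalities comes within an $O(K^{-1/11})$ fraction of the payoff range of the SSE value, against every BR (Theorem 2).
- **Computation.** Under the same assumption, we approximate the SSE for every $K$ to any fixed fraction of the payoff range with $O(K)$ arithmetic operations (Theorem 3). The constant depends only on the accuracy, but it is very large. Exact computation is NP-hard (Theorem 4).

**Related work:** The closest results fall into two groups.

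*SSE strategy:* When the leader's memory is unrestricted, Zuo and Tang [4] compute an optimal commitment by linear programming, and Collina et al. [5] treat finite horizons. Their strategies remember a schedule and whether the follower has deviated, so they do not solve the memory-one problem. Vorobeychik and Singh [6] give mixed-integer programs for stationary commitment in discounted stochastic games. Commitment in general stochastic games is hard [7]. We know of no earlier polynomial-time approximation scheme or hardness reduction for the model of [1].

*ZD strategy:* Ueda [8] showed that a nonzero relation admits a ZD strategy exactly when two pure actions force opposite weak signs on it. Dimou and McAvoy [9] characterize enforceability with arbitrary memory in general games. Their strategies carry the previous *mixed* action as an internal state. Theorem 1 solves the corresponding mixed-action condition for security games and shows that no such state is needed. Enforcement of inequalities was studied for the prisoner's dilemma by Akin [10] and Hao et al. [11]. We also borrow the indexing of behavior by continuation values from [12], and list trimming from [13].

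**Organization:** Section II gives the model. Section III states the existence and performance theorems. Section IV develops a relaxed program, and Section V solves it. Section VI gives an example, and Section VII concludes. The main proofs are in the Appendix.

## II. Preliminary and formulation

### A. Security game formulation

At each stage, the defender covers a target $d\in[K]$ and the attacker simultaneously attacks a target $b\in[K]$, where $K\ge2$. Player $l\in\{d,a\}$ receives $u_l(d,b)=U_l^c(b)$ if $d=b$, and $U_l^u(b)$ otherwise. Let $D=\max u_d-\min u_d$.

For a function $f$ on action pairs and a mixed action $x$, write $f(x,b)=\sum_dx_df(d,b)$. The pure action $d$ is denoted by $e_d$.

A memory-one strategy $\pi_l$ specifies an initial mixed action and a mixed action $\pi_l(s)$ after each pair $s\in[K]^2$. The utility $\bar u_l$ is the lower limit of the expected average payoff. The limit exists when both strategies have memory one.

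We often use the following telescoping argument [10]. Suppose that

$$(f+h)(\pi_d(s),b)\le c+h(s)\tag{1}$$

whenever the attacker may play $b$ after $s$. Summing over stages shows that the expected $T$-stage average of $f$ is at most $c+O(1/T)$. The analogous statements hold for $\ge$ and $=$.

### B. Revisiting SSE strategy

Let $\mathbf{BR}(\pi_d)$ be the set of memory-one best responses to $\pi_d$. They are optimal among all attacker strategies, because the attacker faces a finite Markov decision process.

**Definition 1.** The SSE value is
$$V=\sup\{\bar u_d(\pi_d,\pi_a):\ \pi_d\text{ has memory one},\ \pi_a\in\mathbf{BR}(\pi_d)\}.$$

This is the defender's SSE utility whenever an SSE exists. The following program for $V$ needs no irreducibility assumption. Its proof is in Appendix A.

**Lemma 1.** *Call a* certificate *a choice of numbers $g,\rho$, a nonempty set $C\subseteq[K]^2$, mixed actions $x^\circ$ and $(x^s)_{s\in C}$, targets $(a_s)_{s\in C}$, a function $w$ on $C$, and a function $h\ge0$ on $[K]^2$ vanishing outside $C$, such that for all $s\in C$ and $b\in[K]$,*

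$$\begin{aligned}
&(u_a+h)(x^\circ,b)\le g,\\
&(u_a+h)(x^s,b)\le g+h(s),\quad\text{with equality for }b=a_s,\\
&x^s_d=0\ \text{ whenever }(d,a_s)\notin C,\\
&(u_d+w)(x^s,a_s)=\rho+w(s).
\end{aligned}\tag{2}$$

*Each certificate gives a memory-one strategy and a BR with $(\bar u_d,\bar u_a)=(\rho,g)$. Moreover, $V$ is the supremum of $\rho$ over all certificates.*

### C. Problem statement

**Problem 1:** Given $\varepsilon\in(0,1)$, efficiently find a memory-one strategy and an exact BR with $\bar u_d\ge V-\varepsilon D$.

Security games are customarily defined with two sign conditions [3].

**Assumption 1.** $U_d^c(k)>U_d^u(k)$ for all $k$.

**Assumption 2.** $U_a^c(k)<U_a^u(k)$ for all $k$.

The analysis in [1] uses Assumption 1, and its IoT application satisfies both. Our solution of Problem 1 uses only Assumption 2. We call games satisfying Assumption 2 *standard*.

## III. ZD strategy

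### A. Definitions of ZD strategy

Let $f=\alpha u_d+\beta u_a+\gamma$ with $(\alpha,\beta)\ne(0,0)$. A strategy *enforces* $f$ if the expected average of $f$ tends to zero against every attacker strategy. The ZD strategies of [1], which we call *classical*, do so by satisfying

$$f(d,b)=\sum\nolimits_k\phi_k\,\pi_d(k\mid d,b)-\phi_d\quad\text{for all }d,b,\tag{3}$$

for some $\phi\in\mathbb R^K$. We also use a version with inequalities, in the spirit of [10], [11].

**Definition 2.** A memory-one strategy is an *inequality ZD (IZD) strategy with guarantee $\rho$* if there are $g\in\mathbb R$ and $\chi\ge0$ such that every attacker strategy gives

$$\bar u_a\le g,\qquad \bar u_d-\rho\ge\chi(\bar u_a-g),\tag{4}$$

and some memory-one attacker strategy gives $\bar u_a=g$.

Every BR to an IZD strategy thus gives the defender at least $\rho$. The following test is proved in Appendix B.

**Lemma 2.** *Suppose that there are a number $g$, functions $h,w$ on $[K]^2$, and targets $a(s)$ such that for all $s$ and $b$,*
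$$(u_a+h)(\pi_d(s),b)\le g+h(s),\qquad (u_d+w)(\pi_d(s),a(s))\ge\rho+w(s).$$
*If the first inequality is tight exactly when $b=a(s)$, then $\pi_d$ is an IZD strategy with guarantee $\rho$.*

### B. Foundational properties

Let $f_k^c$ and $f_k^u$ be the covered and uncovered values of $f$ at target $k$. Put
$$\mathcal K_+=\{k:f_k^c>f_k^u\},\qquad \mathcal K_-=\{k:f_k^c<f_k^u\},$$
and let $t_k=f_k^u/(f_k^u-f_k^c)$ on these sets. The next two results are proved in Appendix C.

**Theorem 1 (Existence).** *For arbitrary payoffs, the following are equivalent.*

1. *Some defender strategy, with arbitrary memory, enforces $f$.*
2. *Some memory-one strategy enforces $f$.*
3. *We have $f_k^cf_k^u\le0$ for all $k$, and*
$$\sum\nolimits_{k\in\mathcal K_+}t_k\le1,\qquad\sum\nolimits_{k\in\mathcal K_-}t_k\le1,$$
*with equality in any sum that ranges over all of $[K]$.*

**Corollary 1 (Strict extension).** *Let $K\ge5$. The games admitting a classical ZD strategy form a null set in $\mathbb R^{4K}$. The games admitting an enforceable relation contain a nonempty open set on which Assumptions 1 and 2 hold.*

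We next turn to performance. Under both assumptions, the sufficient condition in [1, Theorem 3] for matching the SSE has no nontrivial solution. It requires $\alpha\le0\le\beta$ and $f_K^c\ge0\ge f_K^u$, which force $\alpha=\beta=0$. In contrast, IZD strategies nearly match the SSE in every large standard game.

**Theorem 2 (Performance).** *There is an absolute constant $c_0$ with the following property. Under Assumption 2, if $\varepsilon\in(0,1)$ and $K\ge c_0\varepsilon^{-11}$, then there is an IZD strategy with guarantee at least $V-\varepsilon D$ that uses only $O(\varepsilon^{-2})$ distinct mixed actions.*

The bound does not depend on the attacker's payoffs. The proof, given in Appendix G, rests on the program of the next section.

## IV. Program for IZD identification

From now until the end of Section V-A, Assumption 2 holds. There is a unique $v<\max_kU_a^u(k)$ for which

$$x_k^*=\frac{(U_a^u(k)-v)^+}{U_a^u(k)-U_a^c(k)}$$

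is a probability vector. This is the usual minimax coverage [3]. Apply positive affine maps to the payoffs so that $v=0$, $\max u_a=1$, and $0\le u_d\le1$, with $D=1$ unless $u_d$ is constant. Then

$$u_a(x^*,k)=\min\{U_a^u(k),0\},\qquad U_a^c(k)\le0,\qquad \max_k u_a(x,k)\ge0\ \text{ for all }x.\tag{5}$$

The last statement holds because $x_k\le x_k^*$ for some $k$ in the support of $x^*$.

### A. A relaxed program with few modes

Fix an even integer $n\ge28$, and set
$$\delta=\frac1n,\qquad L=n+1,\qquad m=nL,\qquad\theta=\frac{\delta}{2L+1},\qquad B=\frac3\theta.$$
The *modes* are $I=\{0,\dots,m\}$, and mode $i$ has *level* $\ell_i=i\delta$. A level measures the extra future payoff promised to the attacker. Define

$$R(\lambda)=\max_{k:\,U_a^u(k)\ge\delta}\big(U_d^u(k)+\lambda U_a^u(k)\big),\qquad r_\lambda=u_d+\lambda u_a-R(\lambda).$$

For $0\le\lambda\le2$, we have $\lambda\le R(\lambda)\le3$ and $r_\lambda\le1$. Write $u_a[t,k]$ and $r_\lambda[t,k]$ for the expected values at a target $k$ that is covered with probability $t$.

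**Definition 3.** An *$\eta$-plan* consists of

- multiples of $\delta$, namely $\lambda\in[\delta,2]$, $g\in[0,\frac12]$, and $W_i\in[-B,0]$ for $i\in I$, with $W_m=0$;
- targets $a_i$ and vectors $x^i\in[0,1]^K$, $y^i\in[0,1]^I$ for $i\in I$;
- a map $\tau:[K]^2\to I$ with $\tau(d,b)=0$ unless $b\in\{a_i:i\in I\}$.

For all $i$ and $b$, these must satisfy

$$\Big|\sum\nolimits_dx_d^i+\sum\nolimits_jy_j^i-1\Big|\le\theta,\tag{6}$$

$$u_a[x_b^i,b]+\sum\nolimits_dx_d^i\ell_{\tau(d,b)}+\mathbf 1_{b=a_i}\sum\nolimits_jy_j^i\ell_j\le g+\ell_i+\eta,\tag{7}$$

$$r_\lambda[x^i_{a_i},a_i]+(1-\theta)\Big(\sum\nolimits_dx_d^iW_{\tau(d,a_i)}+\sum\nolimits_jy_j^iW_j\Big)\ge W_i-\eta.\tag{8}$$

The *worth* of the plan is $R(\lambda)-\lambda g$. The plan is *plain* if each $y^i$ is zero and each $x^i$ is a probability vector.

Here $\tau$ gives the next mode. The mass $y_j^i$ is not yet assigned to a target and is meant to lead to mode $j$. Constraint (7) only caps the attacker's payoff. Any shortfall is charged to the defender in (8) at price $\lambda$.

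A certificate may have $K^2$ different levels of unbounded size. Nevertheless, it can be compressed, as shown in Appendix D.

**Lemma 3 (Compression).** *If a certificate has $\rho>R(0)+2\delta$, then there is a plain $2\delta$-plan of worth at least $\rho-4\delta$.*

### B. From the program to an exact strategy

When $K$ is large, many targets are almost never covered. The defender can cover them with small probability in order to record the next mode. This allows the attacker's shortfall to be repaid exactly, through rare but long phases of successful attacks. Put
$$E=n(B+2)+L+1,\qquad M=nE,\qquad K_0=4n(m+2)^3M=O(n^{11}).$$
The construction is given in Appendix E.

**Lemma 4 (Realization).** *Let $K\ge K_0$. With $\mathrm{poly}(n)K$ arithmetic operations, one can construct*

1. *an IZD strategy with two mixed actions and guarantee $R(0)$;*
2. *from any $4\delta$-plan, an IZD strategy with at most $m+2$ mixed actions whose guarantee is at least the worth of the plan minus $23\delta$.*

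## V. Strategy computation

### A. Algorithm design

We count arithmetic operations and comparisons. A strategy from Lemma 4 is stored as its mixed actions together with the at most $m+2$ nonzero columns of $\tau$.

The targets interact in (6)–(8) only through $O(m^3)$ sums. This permits a linear-time search, described in Appendix F.

**Lemma 5 (Search).** *With $2^{\mathrm{poly}(n)}K$ operations, one can compute a list of $4\delta$-plans that contains, for every plain $2\delta$-plan, a plan of the same worth.*

**Algorithm 1: Strategy computation**

1. Normalize the payoffs. Let $n$ be the least even integer with $n\ge28/\varepsilon$.
2. If $K<K_0$, enumerate $C$ and $(a_s)$ in (2). Find the largest $j\in\{0,\dots,n\}$ for which a certificate with $\rho\ge j\delta$ exists, and return its strategies.
3. Otherwise, compute the list of Lemma 5. Apply Lemma 4(1), and apply Lemma 4(2) to each listed plan. Return the strategy with the largest guarantee, together with the attacker's rule $a(s)$.

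The following guarantee is proved in Appendix G.

**Theorem 3 (Approximation guarantee).** *Under Assumption 2, for every $K\ge2$ and $\varepsilon\in(0,1)$, Algorithm 1 uses $2^{\mathrm{poly}(1/\varepsilon)}K$ operations. It returns a memory-one strategy $\pi_d$ and a response $\pi_a\in\mathbf{BR}(\pi_d)$ with*
$$\bar u_d(\pi_d,\pi_a)\ge V-\varepsilon D.$$
*If $K\ge c_0\varepsilon^{-11}$, then $\pi_d$ has all the properties in Theorem 2. For smaller $K$, its probabilities may be real algebraic numbers.*

### B. Computational complexity

For fixed accuracy, Algorithm 1 is linear in $K$ and competes with all memory-one strategies. The $O(K^3)$ algorithm of [1] competes only with classical ZD strategies. Some approximation error is unavoidable in polynomial time unless P = NP, as proved in Appendix H.

**Theorem 4 (Hardness).** *For rational games satisfying Assumptions 1 and 2, deciding whether $V\ge0$ is NP-hard. Unless P = NP, no algorithm approximates $V$ within $\varepsilon D$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

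## VI. Example: a system with a decoy

Let $K\ge4$ and $\xi=1/(K-1)$. The payoff pairs $(u_d,u_a)$ below satisfy both assumptions, and $D=1+\xi$.

| Target | Uncovered | Covered |
|---|---|---|
| $1$ (decoy) | $(1,-\xi)$ | $(1+\xi,-2\xi)$ |
| $2,\dots,K$ | $(0,1)$ | $(\xi,2-K)$ |

*Classical ZD strategies exist.* The function $(1+\xi)u_d+u_a-1$ vanishes on uncovered pairs. It is positive at the action pair $(1,1)$ and negative at $(K,K)$, so the criterion of [8] applies.

*Each of them earns zero.* By Appendix C, the enforced line contains all but at most two of the uncovered payoff points, so it contains $(0,1)$. By Theorem 1, it also meets the segment between the decoy's two payoff points. It is therefore not the line $u_a=1-(K-1)^2u_d$, which contains the segment of target 2. Hence attacking target 2 forever yields the utilities $(0,1)$. Every BR must then earn the maximal payoff $1$, which leaves the defender with $0$.

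*The SSE value is at least $1-1/K$.* Let the defender cover target 1 after the action pair $(2,1)$, and otherwise randomize uniformly over targets $2,\dots,K$. Then (1) holds with $f=u_a$, $c=0$, and $h$ the indicator of $(2,1)$. It is tight if the attacker chooses target 2 after $(2,1)$ and target 1 otherwise. This BR attacks the uncovered decoy with frequency $1/(1+\xi)=1-1/K$.

Thus the best classical ZD strategy earns $0$, whereas Algorithm 1 earns at least $1-1/K-\varepsilon D$.

## VII. Conclusion

In security games with one resource, memory one suffices for every enforceable linear relation. When coverage strictly harms the attacker, the memory-one SSE value is NP-hard to compute but admits an additive approximation scheme that is linear in the number of targets. The scheme's constants are too large for direct deployment. We leave open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether Assumption 2 can be removed from Theorem 3.

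## Appendix

### A. Proof of Lemma 1

Given a certificate, let the defender play $x^s$ after $s\in C$ and $x^\circ$ otherwise. Start as if some pair in $C$ had just occurred. By (1), the attacker earns at most $g$. The rule $s\mapsto a_s$ keeps play in $C$ and gives utilities $(\rho,g)$, so it is a BR.

Conversely, fix $\pi_d$ and $\pi_a\in\mathbf{BR}(\pi_d)$. We use two facts about finite average-reward decision processes [14, Chapter 9]. First, some deterministic stationary policy is optimal from every state. Second, the optimal gain $G$ admits a function $h$ such that, for all $s$ and $b$,

$$G(\pi_d(s),b)\le G(s),\qquad(u_a+h)(\pi_d(s),b)\le G(s)+h(s).\tag{9}$$

Choose a recurrent class $C_0$ of the play that is reached with positive probability and has defender average at least $\bar u_d(\pi_d,\pi_a)$. Let $g$ be its attacker average. Then $G=g$ on $C_0$, since otherwise the attacker could improve after reaching $C_0$.

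Adding a nonnegative multiple of $G$ to $h$ preserves (9). After adding a large multiple and a constant, we may assume that $\min h=0$ and that this minimum is attained at a minimizer $s_0$ of $G$. Put $x^\circ=\pi_d(s_0)$. Since $G(s_0)\le g$, the first line of (2) holds.

Average the second inequality in (9) over the stationary law on $C_0$. The two sides have the same mean, so equality holds for every action that $\pi_a$ uses on $C_0$. Restrict the attacker to these actions, and take a deterministic stationary policy $(a_s)$ on $C_0$ that maximizes the defender's gain. It has a recurrent class $C$ with defender average $\rho\ge\bar u_d(\pi_d,\pi_a)$.

Put $x^s=\pi_d(s)$. The last line of (2) is the Poisson equation of an irreducible chain, so it has a solution $w$. Finally, set $h=0$ outside $C$. This preserves the required inequalities and equalities. ∎

### B. Proof of Lemma 2

By (1), $\bar u_a\le g$, with equality under the rule $a(\cdot)$. For sufficiently large $\chi\ge0$ and all $s,b$,
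$$(u_d-\chi u_a+w-\chi h)(\pi_d(s),b)\ge\rho-\chi g+w(s)-\chi h(s).$$
For $b=a(s)$, this is the hypothesis. For the finitely many other pairs $(s,b)$, it follows from strictness. Telescoping and taking lower limits gives (4). ∎

### C. Proofs of Theorem 1 and Corollary 1

The implication $2\Rightarrow1$ is immediate.

*$1\Rightarrow3$.* There is a mixed action $x^+$ with $f(x^+,k)\ge0$ for all $k$. Otherwise, the minimax theorem gives a mixed attack against which every defender action has negative expected $f$, and repeating it contradicts enforcement. Likewise, there is $x^-$ with $f(x^-,k)\le0$ for all $k$.

Both values are convex combinations of $f_k^c$ and $f_k^u$, so $f_k^cf_k^u\le0$. On $\mathcal K_+\cup\mathcal K_-$,
$$f(x,k)=(f_k^c-f_k^u)(x_k-t_k).$$
Hence $x_k^-\le t_k\le x_k^+$ on $\mathcal K_+$, and the reverse inequalities hold on $\mathcal K_-$. Summing gives statement 3.

*$3\Rightarrow2$.* Each $t_k$ lies in $[0,1]$, and $f(\cdot,k)=0$ for $k\notin\mathcal K_+\cup\mathcal K_-$. The case $f=0$ is trivial. Replacing $f$ by $-f$ if needed, assume $\mathcal K_+\ne\emptyset$. If $\mathcal K_+=[K]$, the constant mixed action $t$ enforces $f$.

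Otherwise, choose $x^+$ supported in $\mathcal K_+$ with $x^+\ge t$ there. Choose $x^-$ supported outside $\mathcal K_+$ with $x^-\ge t$ on $\mathcal K_-$. Then $f(x^+,\cdot)\ge0\ge f(x^-,\cdot)$. With $H=\max|f|$, define
$$h(d,b)=\begin{cases}H-f(x^+,b),&d\in\mathcal K_+,\\-f(x^-,b),&d\notin\mathcal K_+,\end{cases}\qquad \pi_d(s)=\frac{h(s)}Hx^++\Big(1-\frac{h(s)}H\Big)x^-.$$
Since $0\le h\le H$, this is a strategy. The choice of supports gives $(f+h)(x^+,b)=H$ and $(f+h)(x^-,b)=0$. Thus $(f+h)(\pi_d(s),b)=h(s)$ for all $s,b$, and (1) applies. ∎

For Corollary 1, take $d$ maximizing $\phi_d$ in (3), and then $d$ minimizing it. This gives one row on which $f\le0$ and one on which $f\ge0$. Hence $f_k^u=0$ for all but at most two targets. For $K\ge5$, three uncovered payoff points must be collinear, which defines a null set.

For the open set, let $U_a^u(k)=0$ and $U_a^c(k)=-2K$ for all $k$. Let $(U_d^u,U_d^c)$ equal $(-1,3K)$ at target 1 and $(1,K)$ elsewhere. For $f=u_d+u_a$, both $\mathcal K_+$ and $\mathcal K_-$ are nonempty, and $t_k=1/(K+1)$ for all $k$. Statement 3 and both assumptions hold strictly, so they hold in a neighborhood. ∎

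### D. Proof of Lemma 3

**Step 1: choosing the price.** Denote the certificate's attacker gain by $g_0$. By (2) and (5), $g_0\ge0$. Put $\hat g=\min\{g_0,\frac12\}$ and $\varphi(t)=R(t)-t\hat g$.

The function $\varphi$ is 1-Lipschitz, with $\varphi(0)<\rho-2\delta$ and $\varphi(2)\ge1\ge\rho$. Let $\lambda+2\delta$ be the least nonnegative multiple of $\delta$ at which $\varphi\ge\rho$, and put $\mu=\lambda+\delta$. Then $\delta\le\lambda<\mu<2$, and
$$\varphi(\lambda)<\rho,\qquad\varphi(\mu)<\rho,\qquad\varphi(\lambda)\ge\rho-2\delta.$$
For $t\in\{\lambda,\mu\}$, let $w_t=w+th$ on $C$. By (2),

$$(r_t+w_t)(x^s,a_s)=w_t(s)+\rho+tg_0-R(t)>w_t(s).\tag{10}$$

Let $s^*=(d^*,b^*)$ maximize $r_\mu+w_\mu$ on $C$. Then (10) gives $w_\mu(s)<r_\mu(s^*)+w_\mu(s^*)$ for all $s\in C$. Consequently,

$$r_\mu(s^*)>0,\qquad w_\mu(s)\le w_\mu(s^*)+1\quad(s\in C).\tag{11}$$

Any pair with $u_a\ge\delta$ is uncovered by (5), so it has $r_\mu\le0$. Therefore $u_a(s^*)<\delta$. Since $R(\mu)\ge R(\lambda)+\delta^2$, we also have
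$$r_\lambda(s^*)=r_\mu(s^*)-\delta u_a(s^*)+R(\mu)-R(\lambda)>0.$$

**Step 2: bounding the levels.** We produce data $C,x^\circ,x^s,a_s$, $h\ge0$, and $W:C\to(-\infty,0]$ that satisfy the third line of (2) and

$$\begin{aligned}
&(u_a+h)(x^\circ,b)\le\hat g+\delta,\qquad(u_a+h)(x^s,b)\le\hat g+\delta+h(s),\\
&(r_\lambda+W)(x^s,a_s)\ge W(s),\\
&W(s)=0\ \text{ for some }s\in C\text{ with }h(s)\le L.
\end{aligned}\tag{12}$$

Suppose first that $g_0\le\frac12$ and $h(s^*)\le1$. Keep the certificate and put $W=w_\lambda-\max w_\lambda$. The first two lines of (12) follow from (2) and (10). If $s$ maximizes $w_\lambda=w_\mu-\delta h$, then (11) gives
$$w_\mu(s^*)-\delta\le w_\lambda(s^*)\le w_\lambda(s)\le w_\mu(s^*)+1-\delta h(s).$$
Thus $h(s)\le L$.

In all other cases, replace $C$ by $\{s^*\}$, with mixed action $e_{d^*}$, target $b^*$, and $W=0$. Set $h(s^*)=1-\hat g$ and $h=0$ elsewhere. The conditions on $e_{d^*}$ follow from $u_a\le1$, $u_a(s^*)<\delta$, and $r_\lambda(s^*)>0$. If $g_0\le\frac12$, then $h$ has only decreased, so the old $x^\circ$ still works. If $g_0>\frac12$, then $h\le\frac12=\hat g$, so $x^\circ=x^*$ works.

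**Step 3: merging the states.** Define
$$\tau(s)=\min\{m,\lfloor h(s)/\delta\rfloor\},\qquad W_i=\max\big(\{-B\}\cup\{W(s):s\in C,\ h(s)<\ell_i+\delta\}\big).$$
Then $W_m=0$ and $\ell_{\tau(s)}\le h(s)$ for all $s$. Also $W_{\tau(s)}\ge W(s)$ on $C$. Set $y^i=0$.

If $W_i>-B$, copy $(x^i,a_i)$ from a pair $s$ attaining $W_i$. Since all $W_j\le0$, (12) gives (8) with $\eta=0$.

If $W_i=-B$, let $x^i=x^\circ$, and use (5) to choose $a_i$ with $u_a(x^\circ,a_i)\ge0$. The left side of (8) is then at least $-3-(1-\theta)B=-B$.

In both cases, (7) holds with $g=\hat g$ and $\eta=2\delta$. Round $\hat g$ and all $W_i$ up to multiples of $\delta$, and reset $\tau$ to zero in the columns outside $\{a_i\}$. The result is a plain $2\delta$-plan. Its worth is at least $\varphi(\lambda)-2\delta\ge\rho-4\delta$. ∎

### E. Proof of Lemma 4

**Part 1.** Let $k$ attain $R(0)$, and put $g=U_a^u(k)\in[\delta,1]$. Choose $z\ne k$ with $x_z^*\le1/(K-1)<\delta/2$. Let $h(z,k)=2$ and $h=0$ elsewhere.

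The defender plays $e_z$ after $(z,k)$, and $x=(1-p)x^*+pe_z$ otherwise. Here $p$ solves
$$(u_a+h)(x,k)=2(1-p)x_z^*+p(g+2)=g,$$
so $0<p<g/2$. For $b\ne k$, we have $(u_a+h)(x,b)\le p<g$. Also, $(u_a+h)(e_z,b)$ equals $g+2$ for $b=k$ and is at most $1$ otherwise.

Put $w(z,k)=0$ and $w=-1/p$ elsewhere. Then $(u_d+w)(e_z,k)=R(0)$, and $(u_d+w)(x,k)\ge1-1/p\ge R(0)-1/p$. Lemma 2 applies with $a(s)=k$.

**Part 2.** Put $g'=g+8\delta<1$, and let the target $a_\star$ attain $R(\lambda)$. If $U_a^u(a_\star)\le g'$, the worth is at most $R(0)+16\delta$, and Part 1 suffices. Otherwise, add a mode $\star$ with target $a_\star$, level $\ell_\star=M$, and $W_\star=0$. Let $A$ be the set of targets $a_i$ for $i\in I\cup\{\star\}$.

*Spare targets.* For each $a\in A$ and $j\in I\cup\{\star\}$, reserve a distinct target $z(a,j)\notin A$, using those with the smallest load $\sum_{i\in I}x_z^i$. The total load of all targets is at most $2(m+1)$. At least $K/2$ targets are neither reserved nor in $A$. Hence the reserved targets have total load at most $4(m+2)^3/K\le\delta/M$.

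Redefine $\tau(z(a,j),a)=j$, and $\tau(z(a,j),b)=0$ for $b\ne a$. Since $B\le M$, each sum over $d$ in (7) and (8) changes by at most $\delta$. Write $h(s)=\ell_{\tau(s)}$ and $W(s)=W_{\tau(s)}$.

*Probability vectors.* For $i\in I$, put
$$\tilde x^i=(1-\theta)\Big(x^i+\sum\nolimits_jy_j^ie_{z(a_i,j)}\Big)+\nu_ie_{z(a_i,m)},$$
where $\nu_i$ makes the total mass one. By (6), $0\le\nu_i\le2\theta$. Assumption 2 gives $u_a(\tilde x^i,b)\le(1-\theta)u_a[x_b^i,b]+\theta$. It also gives $r_\lambda[0,b]\ge r_\lambda[t,b]-1$ for all $t\in[0,1]$. Using (7), (8), $W_m=0$, and $\theta(2L+1)=\delta$, we obtain

$$(u_a+h)(\tilde x^i,b)\le g+\ell_i+6\delta,\qquad(r_\lambda+W)(\tilde x^i,a_i)\ge W_i-6\delta.\tag{13}$$

*Exact repayment.* Since $W\le0$, (13) implies $r_\lambda(\tilde x^i,a_i)\ge-B-1$. Since $\lambda\ge\delta$, it follows that
$$U_a^u(a_i)\ge u_a(\tilde x^i,a_i)\ge-n(B+2)\ge g'+\ell_i-E.$$
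Let $\hat x^i=(1-p)\tilde x^i+pe_{z(a_i,\star)}$. The quantity
$$(u_a+h)(\hat x^i,a_i)-g'-\ell_i$$
is affine in $p$, negative at $p=0$, and at least $pM-E$. Choose its root $p\in(0,\delta]$.

For $b\ne a_i$, the added action has $u_a+h\le1$. Thus
$$(u_a+h)(\hat x^i,b)\le g+\ell_i+7\delta<g'+\ell_i.$$
In column $a_i$, the mixing lowers $r_\lambda$ by at most $p$ and does not lower $W$. Therefore

$$(r_\lambda+W)(\hat x^i,a_i)\ge W_i-7\delta.\tag{14}$$

*The added mode.* Put
$$\hat x^\star=(1-p)e_{z(a_\star,\star)}+pe_{z(a_\star,m)},\qquad p=\frac{U_a^u(a_\star)-g'}{M-L}\in(0,1).$$
Then $(u_a+h)(\hat x^\star,b)$ equals $g'+M$ for $b=a_\star$ and is at most $1$ otherwise. The left side of (14) is zero for $i=\star$, so (14) holds there too.

Finally, let $\pi_d(s)=\hat x^{\tau(s)}$, $a(s)=a_{\tau(s)}$, and $w=W-\lambda h$. Subtract $\lambda$ times the identity $(u_a+h)(\hat x^i,a_i)=g'+\ell_i$ from (14). This shows that Lemma 2 applies with gain $g'$ and guarantee
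$$R(\lambda)-\lambda g'-7\delta\ge R(\lambda)-\lambda g-23\delta.$$
Each step takes $\mathrm{poly}(n)K$ operations. ∎

### F. Proof of Lemma 5

**A normal form.** Fix a plain $2\delta$-plan as a reference. Call a target *idle* if it is none of the $a_i$. For an idle target $d$, constraint (7) is equivalent to
$$x_d^i\ge t_d^i:=\frac{(U_a^u(d)-g-\ell_i-2\delta)^+}{U_a^u(d)-U_a^c(d)}.$$
Note that $t_d^i\le x_d^*$. Move the excess $x_d^i-t_d^i$ to $y^i_{\tau(d,a_i)}$. This preserves the total mass and the combined sums in column $a_i$, and it does not increase the other sums in (7). We may therefore assume that $x_d^i=t_d^i$ at idle targets, with total mass exactly one.

Partition $I$ into blocks $Q$ of modes that share a target $a_Q$. Define
$$F(i,Q,j)=\sum\nolimits_dx_d^i\,\mathbf 1_{\tau(d,a_Q)=j}.$$
This array has at most $(m+1)^3$ entries. Together with $(W_j)$, it determines every sum over $d$ in (6)–(8).

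**Guesses and local options.** Let $\zeta=\delta/(B(m+4)^2)$. Enumerate $\lambda$, $g$, $(W_i)$, the partition, and arrays $\hat F,\hat y$ with entries in $[0,1]\cap\zeta\mathbb Z$. There are $2^{\mathrm{poly}(n)}$ guesses. One of them is *correct*: it matches the reference, with $\hat F$ and $\hat y$ accurate to $\zeta$ in each entry.

An *option* for a target $d$ specifies its labels $\tau(d,a_Q)$, one for each block, and one of the following roles.

- It is idle, with $x_d^i=t_d^i$ for all $i$.
- It is $a_Q$ for one block $Q$. Substitute $\hat F$, $\hat y$, and $\eta=3\delta$ into (7) for $b=d$ and all $i$, and into (8) for $i\in Q$. These constraints restrict each $x_d^i$ to a closed, possibly empty, subinterval of $[0,1]$. Fix one point of this interval in each cell $[k\zeta,(k+1)\zeta]$ that it meets. The option selects one such point for each $i$ and records $k\zeta$ as its rounded value.

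Each target has $2^{\mathrm{poly}(n)}$ options. For the correct guess, substitution changes a constraint by at most $2(m+1)\zeta B\le\delta$. Hence some choice of options has the same roles, labels, and cells as the reference.

**Combining the options.** Place the targets at the leaves of a balanced binary tree, and keep all options at each leaf. Consider a node of height $t\ge1$ whose targets have total $x^*$-mass $\omega$. Combine the choices kept at its children, rejecting those that assign a block twice. Keep one choice for each *signature*, which consists of

- the set of assigned blocks;
- the contribution of the non-idle targets to $F$, computed from their rounded values;
- the cell, in a grid of mesh $\zeta\omega/t^2$, containing the contribution of the idle targets to $F$.

The idle contribution has entries in $[0,\omega]$. If $\omega=0$, we use a single cell. There are therefore $(t/\zeta)^{O(m^3)}$ signatures. Storing choices by pointers, the work per guess is
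$$K\sum\nolimits_{t\ge1}2^{-t}(t/\zeta)^{O(m^3)}=2^{\mathrm{poly}(n)}K.$$
At the root, take each retained choice that assigns all blocks, and set $y=\hat y$. List it if a direct check shows that it is a $4\delta$-plan.

**Correctness.** Consider the correct guess. By induction on height, each node retains a choice that agrees with the reference in the first two parts of the signature. Its idle contribution differs from the reference by at most $\zeta\omega\sum_{k\le t}k^{-2}$ in each entry. Indeed, the children's errors and masses add, and selecting a representative costs at most $\zeta\omega/t^2$.

At the root $\omega=1$, so the idle error is at most $2\zeta$. The non-idle error is at most $(m+1)\zeta$. The resulting array is thus within $(m+3)\zeta$ of $F$, and within $(m+4)\zeta$ of $\hat F$.

Constraints (7) and (8) then hold at non-idle targets with tolerance $3\delta+(m+1)(m+4)\zeta B\le4\delta$. At idle targets, (7) holds by the definition of $t_d^i$. The mass error is at most $(m+1)(m+4)\zeta\le\theta$. This choice is therefore listed, and it has the same $\lambda$ and $g$ as the reference. ∎

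### G. Proofs of Theorems 2 and 3

The number $v$ solves a monotone piecewise linear equation with $K$ breakpoints. Repeatedly testing the median breakpoint, and aggregating the terms whose form is then known, finds it in $O(K)$ operations. If $D=0$, every output and guarantee equals the constant defender payoff. Assume therefore that $D=1$.

Let $K\ge K_0$. By Lemma 1, some certificate has $\rho\ge V-\delta$. If $\rho\le R(0)+2\delta$, Lemma 4(1) gives a guarantee of at least $V-3\delta$. Otherwise, Lemmas 3 and 5 put a plan of worth at least $V-5\delta$ on the list. Lemma 4(2) then gives a guarantee of at least $V-28\delta\ge V-\varepsilon$.

Since $K_0=O(\varepsilon^{-11})$ and $m=O(\varepsilon^{-2})$, this proves Theorem 2, and Theorem 3 for $K\ge K_0$.

Let $K<K_0$. There are at most $(K+1)^{K^2}$ choices of $C$ and $(a_s)$. For each, (2) together with $\rho\ge j\delta$ is a system of $O(K^3)$ constraints of degree at most two in $O(K^3)$ variables. A system of $p$ such constraints in $q$ variables can be decided, and an algebraic solution found, with $p^{q+1}2^{O(q)}$ arithmetic operations [15]. The total cost is $2^{\mathrm{poly}(n)}$. By Lemma 1, the returned certificate has $\rho\ge V-\delta$. ∎

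### H. Proof of Theorem 4

We reduce from PARTITION [16]. Take $k\ge3$ positive integers with sum $S$, and divide them by $S$ to obtain $p_1,\dots,p_k$. The question is whether $p(X):=\sum_{j\in X}p_j$ equals $\frac12$ for some $X\subseteq[k]$. Put
$$\kappa=\frac1{100S},\qquad N=300S^2,\qquad\Lambda=1000S^3.$$

Target $j\in[k]$ has $U_a^u(j)=1$ and $U_a^c(j)=1-1/p_j$. Two further targets $o,o'$ have $U_a^u=-\frac12$ and $U_a^c=-\frac32$. Set $u_d=r-\Lambda u_a$, where
$$r(1,1)=1,\qquad r(d,2)=0\ \ (d\ne2),\qquad r(d,o)=-\tfrac12\ \ (\text{all }d),$$
and $r=-N$ elsewhere. Coverage lowers $u_a$ by at least $1$, and $\Lambda>N$, so both assumptions hold.

**If a partition $X$ exists, then $V\ge0$.** Take $H\ge2$ and $t=1/(1+p_1H)$. Put $h(j,o)=1$ for $j\in X$, put $h(o,1)=h(o',2)=H$, and let $h=0$ elsewhere. Use the following strategies.

| $h(s)$ | Defender | Attacker |
|---|---|---|
| $0$ | $p$ | $o$ |
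| $1$ | $(1-t)e_1+te_o$ | $1$ |
| $H$ | $(1-1/H)e_{o'}+e_o/H$ | $2$ |

Substitution gives $(u_a+h)(\pi_d(s),b)\le h(s)$ for all $b$, with equality at the listed target. The attacker's rule is therefore a BR with $\bar u_a=0$.

Let $\psi$ be the indicator of $h>0$. At the listed targets, $(r+\psi)(\pi_d(s),b)-\psi(s)$ equals $0$, $-tN$, and $-1/H$, respectively. Thus $\bar u_d\ge-\max\{tN,1/H\}$, which tends to zero as $H\to\infty$.

**If no partition exists, then $V\le-\kappa^2/(4S)$.** It suffices to bound a certificate with $\rho\ge-1$. Fix a stationary law of its chain on $C$, and let $\bar r$ be the mean of $r$. Then $\rho=\bar r-\Lambda g$. Also $g\ge0$, because the minimax coverage is $p$ and $v=0$. Since $\bar r\le1$, we get $\bar r\ge-1$ and $g\le2/\Lambda\le\kappa/4$.

Put $q(s)=\min\{1,g+h(s)\}$. Since $h\ge0$, (2) gives
$$x_j^s\ge(1-q(s))p_j,\qquad x_j^\circ\ge(1-g)p_j\qquad(j\in[k]).$$
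In particular, $x_1^\circ\le(1-g)p_1+g$ and $x_o^\circ\le g$. The constraints for $x^\circ$ in columns $1$ and $o$ now give $x_1^\circ h(1,1)\le g/p_1$ and $\sum_jx_j^\circ h(j,o)\le\frac12+2g$. Hence

$$q(1,1)\le2S^2g,\qquad\sum\nolimits_jp_jq(j,o)\le\tfrac12+4g.\tag{15}$$

Call a pair $s$ *full* if $q(s)\ge1-\kappa$. Redefine $\psi(s)=1$ for full pairs and $\psi(s)=q(s)/2$ otherwise. By (15), the pair $(1,1)$ is not full, and $\psi(1,1)\le S^2g$.

Let $X=\{j\in[k]:(j,o)\text{ is full}\}$. By (15), $p(X)\le\frac12+2\kappa$. Since $p(X)$ is a multiple of $1/S$ other than $\frac12$, it follows that $p(X)\le\frac12-50\kappa$. Therefore
$$\sum\nolimits_jp_j\psi(j,o)\le\tfrac14+2g+\tfrac{1+\kappa}2\,p(X)\le\tfrac12-\kappa.$$

The stationary mean of $\Gamma(s)=(r+\psi)(x^s,a_s)-\psi(s)$ is $\bar r$. We bound $\Gamma$ in four cases.

1. If $s$ is full and $a_s\in\{1,2\}$, then $\Gamma(s)\le S^2g$.
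2. If $s$ is not full and $a_s\in\{1,2\}$, then $x_2^s\ge\kappa/S$ and $r(2,a_s)=-N$. Hence $\Gamma(s)\le2-N\kappa/S=-1$.
3. If $a_s=o$, write $q=q(s)$. Then
$$\Gamma(s)\le-\tfrac12+q+(1-q)(\tfrac12-\kappa)-\psi(s)=\tfrac q2-\psi(s)-(1-q)\kappa\le-\kappa^2.$$
4. For any other $a_s$, we have $\Gamma(s)\le1-N$.

Let $\sigma$ be the stationary probability of cases 2–4. Then
$$\rho\le S^2g-\kappa^2\sigma-\Lambda g\le-\kappa^2\sigma.$$

It remains to bound $\sigma$ from below. A pair with $u_a\ne1$ is the pair $(1,1)$, an attack on $o$, or a pair with $r=-N$. The first two kinds each have frequency at most $\sigma$. The third has frequency at most $2/N$, because $\bar r\ge-1$. Since $u_a\ge1-S$ everywhere,
$$g\ge1-S(2\sigma+2/N).$$
Thus $\sigma\ge1/(4S)$, and Lemma 1 gives $V\le-\kappa^2/(4S)$.

The game has polynomial encoding length. The gap between the two cases is $\Omega(S^{-3})$, and $D=O(S^4)$. An approximation with $\log(1/\varepsilon)=O(\log S)$ therefore decides PARTITION. ∎
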